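# The Regret of Bayesian Functional Optimization via a Random Rival

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian functional optimization searches a reproducing kernel Hilbert space (RKHS) for the maximizer of a noisy black-box functional. Its main guarantee is the regret bound of Vien, Zimmermann, and Toussaint for the algorithm iGP-UCB. Their proof applies the Stone-Weierstrass theorem twice and then follows the grid analysis of GP-UCB. This paper proves the bound, with the same constants, without polynomial approximation, grids, or confidence intervals. We compare each query with one independent random function, the *rival*. A single Gaussian tail bound shows that the rival rarely beats the query by much. Since the rival is nearly optimal often enough, the query is rarely far from optimal. We also make the hypotheses of the theorem explicit, and show that its parameters exist whenever the regret is almost surely finite.

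## Introduction

Bayesian optimization places a Gaussian process (GP) prior on an expensive objective and lets the posterior choose the next evaluation. Vien, Zimmermann, and Toussaint (2018) extended this scheme to objectives whose argument is a function. Their Theorem 1 states that, with probability greater than $1-\delta$, iGP-UCB has cumulative regret

$$R_T\le\sqrt{C_1T\beta_T\gamma_T}+\pi^2/6\qquad\text{for all }T.$$

Here $\gamma_T$ is the maximum information gain, and $\beta_T$ is explicit in the parameters of a finite-dimensional approximation.

This paper makes three contributions. **First**, we prove the theorem from two short lemmas about a random rival. **Second**, we construct the approximation parameters directly, with no compactness or smoothness assumption. **Third**, we give two examples showing that the printed statement cannot hold without conditions.

The closest earlier work, and the simplest earlier argument we know, is the grid proof of Srinivas et al. (2012, Theorem 2). Our final summation is theirs and goes back to Dani, Hayes, and Kakade (2008). Recent refinements keep the grid (Wang, Wang, and Wei 2026), and the extension to metric spaces by Contal and Vayatis (2016) uses a hierarchy of discretizations. Our ingredients have precedents elsewhere. Dividing by the success probability of an independent draw is the ghost sample device of Vapnik and Chervonenkis (1971). Blum and Kalai (1999) use the volume of a neighbourhood of the optimum to analyse universal portfolios. Contal, Perchet, and Vayatis (2014) treated a difference of two objective values as one Gaussian variable, with the maximizer in place of our rival; an erratum later withdrew their main theorem.

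## Background

We fix the probabilistic model and then recall the algorithm.

### Gaussian Process

Let $\mathcal X$ be a nonempty Borel subset of a separable RKHS $\mathcal H_k$. The objective $f$ is a centred GP on $\mathcal X$ with kernel $K$, where $K(h,h)\le1$. Write $f^*=\sup_{\mathcal X}f$. As usual, $f$ is jointly measurable and separable, so that $f^*=\sup_i f(g_i)$ almost surely for a fixed sequence $g_1,g_2,\ldots$ in $\mathcal X$. Both properties hold if $f$ has continuous paths.

In round $t$ the algorithm chooses $h_t$ as a measurable function of the past data $\mathcal D_{t-1}$. It observes $y_t=f(h_t)+\eta_t$, where the $\eta_t\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $f$, and $\sigma>0$. The likelihood is the same as for fixed queries. Hence, given $\mathcal D_t$, the objective is a GP with mean and variance

$$\begin{aligned}
\mu_t(h)&=\mathbf k_t(h)^\top(\mathbf G_t+\sigma^2\mathbf I)^{-1}\mathbf y_t,\\
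\sigma_t^2(h)&=K(h,h)-\mathbf k_t(h)^\top(\mathbf G_t+\sigma^2\mathbf I)^{-1}\mathbf k_t(h),
\end{aligned}\tag{1}$$

where $\mathbf k_t(h)=[K(h,h_i)]_{i\le t}$ and $\mathbf G_t=[K(h_i,h_j)]_{i,j\le t}$ (Rasmussen and Williams 2006).

We write $\Phi$ for the standard normal distribution function. For $z>0$, the tail $\Phi(-z)$ is at most $\frac12e^{-z^2/2}$ and at most $e^{-z^2/2}/(z\sqrt{2\pi})$.

### iGP-UCB: Regret and Information Gain

Given numbers $\beta_t>0$, iGP-UCB queries an exact maximizer

$$h_t\in\arg\max_{h\in\mathcal X}\ \mu_{t-1}(h)+\beta_t^{1/2}\sigma_{t-1}(h).\tag{2}$$

The cumulative regret and the maximum information gain are

$$R_T=\sum_{t=1}^T\big(f^*-f(h_t)\big),\qquad
\gamma_T=\sup_{h_1,\ldots,h_T\in\mathcal X}\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf G_T).$$

We abbreviate $s_t=\sigma_{t-1}(h_t)$ and $w_t=2\beta_t^{1/2}s_t$.

## Regret Analysis: A Random Rival Approach

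We now specify the parameters of the theorem, recall the usual route to it, and give the new proof.

### Problem Statement

Fix $\delta\in(0,1)$, a finite or infinite range of rounds $t=1,2,\ldots$, and weights $\pi_t>0$ with $\sum_t1/\pi_t\le1$.

The original theorem involves parameters $d_0,r,a,b,\epsilon$, but lists no hypotheses on them. It defers to a supplement that was not available to us. The following assumption is our reading of the published proof sketch. Part (A1) is the approximation sought there by Stone-Weierstrass. Part (A2) is the derivative condition of Srinivas et al. (2012), whose analysis the sketch inherits.

**Assumption 1** *For each round $t$ there are a number $\epsilon\ge0$ with $2\epsilon t^2<1$, a nonempty compact convex set $\Theta\subseteq[0,r]^{d_0}$, a measurable map $\theta\mapsto h_\theta\in\mathcal X$, and a random continuously differentiable function $F$ on $\Theta$, with the following properties.*

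*(A1) With probability at least $1-\delta/4$, in all rounds,*
$$f^*\le\max_\Theta F+\epsilon\qquad\text{and}\qquad F(\theta)\le f(h_\theta)+\epsilon\quad\text{for all }\theta\in\Theta.$$

*(A2) For all $L>0$ and $j\le d_0$,*
$$\Pr\{\sup\nolimits_\Theta|\partial F/\partial\theta_j|>L\}\le ae^{-(L/b)^2}.$$

Adding unused coordinates or increasing $a$ and $b$ preserves the assumption. We therefore normalize

$$d_0\ge4,\qquad a\ge1,\qquad rd_0b\ge1.\tag{3}$$

The condition $2\epsilon t^2<1$ is needed for the original $\beta_t$ to be defined, so a fixed $\epsilon>0$ allows only finitely many rounds. We let all the objects in Assumption 1 depend on $t$, which covers both that case and an infinite horizon. Proposition 1 will show that they exist whenever $f^*<\infty$ almost surely.

### Grid Approach

The maximizer of $f$ depends on $f$, so a Gaussian tail bound cannot be applied at that point. The usual remedy takes four steps (Srinivas et al. 2012, Lemmas 5.5–5.8):

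1. Prove a confidence interval at the query.
2. Prove simultaneous confidence intervals on a finite grid.
3. Choose the grid, round the maximizer to it, and transfer the interval.
4. Combine the two intervals through (2).

Below, Lemma 1 replaces steps 1, 2 and 4, and Lemma 2 replaces step 3.

### The Random Rival

A *rival* is a random element of $\mathcal X$ that is independent of the objective and the noise. It appears only in the analysis.

**Lemma 1** *Every rival $g$ satisfies $\Pr\{f(g)-f(h_t)>w_t\}\le\Phi(-\beta_t^{1/2})$.*

*Proof.* Condition on $g$ and $\mathcal D_{t-1}$, and put $s=\sigma_{t-1}(g)$. The difference $f(g)-f(h_t)$ is Gaussian. Its standard deviation is at most $s_t+s$, and by (2) its mean is at most $\beta_t^{1/2}(s_t-s)$. To exceed $w_t=2\beta_t^{1/2}s_t$, it must exceed its mean by more than $\beta_t^{1/2}(s_t+s)$, hence by more than $\beta_t^{1/2}$ standard deviations. ∎

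We use the following rival in round $t$. Draw $U$ uniformly from $[0,r]^{d_0}$, independently of everything else. Let $V$ be the point of $\Theta$ nearest to $U$, and set $g=h_V$.

**Lemma 2** *Let $L>0$ be such that $\tau=rd_0L/(t^{-2}-2\epsilon)\ge1$. Let $E_t$ be the event that, in round $t$, the inequalities in (A1) hold and $\sup_\Theta|\partial F/\partial\theta_j|\le L$ for all $j$. For every outcome in $E_t$,*
$$\Pr\nolimits_U\{f(g)\ge f^*-t^{-2}\}\ge\tau^{-d_0}.$$

*Proof.* Let $\theta^*$ maximize $F$. With probability at least $\tau^{-d_0}$, every coordinate of $U$ is within $r/\tau$ of that of $\theta^*$. In that case $\|V-\theta^*\|_2\le\sqrt{d_0}\,r/\tau$, since projection onto a convex set does not increase distances. As $\|\nabla F\|_2\le\sqrt{d_0}\,L$ on $\Theta$,

$$f(g)\ge F(V)-\epsilon\ge F(\theta^*)-\frac{rd_0L}{\tau}-\epsilon\ge f^*-t^{-2}.\qquad∎$$

### Theoretical Results

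**Theorem 1** (Vien, Zimmermann, and Toussaint 2018) *Under Assumption 1, normalized as in (3), run iGP-UCB with*

$$\beta_t=2d_0\log\Big(rd_0bt^2\pi_t\sqrt{\log(2d_0a)/\delta}\Big)-2d_0\log(1-2\epsilon t^2),$$

*and suppose that $\beta_t$ is nondecreasing. Let $C_1=8/\log(1+\sigma^{-2})$. With probability greater than $1-\delta$, simultaneously for all rounds $T$,*

$$R_T\le\sqrt{C_1T\beta_T\gamma_T}+\frac{\pi^2}{6}.$$

Monotonicity is automatic for constant parameters and nondecreasing weights, such as $\pi_t=\pi^2t^2/6$. Without it, the proof gives the bound with $\max_{t\le T}\beta_t$ in place of $\beta_T$.

*Proof.* **One round.** Fix $t$. Put $x=\pi_t/\delta>1$ and $A=\log(2d_0a)>2$. In Lemma 2 take $L=b\sqrt A\,x^{1/4}$, so that by (3)

$$\tau=\frac{rd_0bt^2\sqrt A\,x^{1/4}}{1-2\epsilon t^2}>\sqrt2.$$

Let $B_t$ be the event $f^*-f(h_t)>w_t+t^{-2}$. On $B_t\cap E_t$, a rival within $t^{-2}$ of the optimum beats the query by more than $w_t$. Integrating first over $U$, Lemmas 2 and 1 give

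$$\tau^{-d_0}\Pr(B_t\cap E_t)\ \le\ \Pr\{f(g)-f(h_t)>w_t\}\ \le\ \Phi(-\beta_t^{1/2}).\tag{4}$$

**Constants.** Since $\pi_t\ge1$, we have $\pi_t/\sqrt\delta\ge\sqrt x$. Thus $\beta_t\ge2d_0\log(\tau x^{1/4})>4\log2>8/\pi$, and (4) yields

$$\Pr(B_t\cap E_t)\le\frac{\tau^{d_0}e^{-\beta_t/2}}{\sqrt{2\pi\beta_t}}<\frac{x^{-d_0/4}}{4}\le\frac{\delta}{4\pi_t}.$$

By (A2) and the inequality $2(\sqrt x-1)\ge\log x$, the derivative bound in $E_t$ fails with probability at most

$$d_0ae^{-A\sqrt x}=\tfrac12e^{-A(\sqrt x-1)}\le\frac{\delta}{2\pi_t}.$$

Sum both estimates over $t$ and add $\delta/4$ for (A1). With probability greater than $1-\delta$, no $B_t$ occurs. Then $R_T\le\sum_{t\le T}w_t+\pi^2/6$ for every $T$.

**Summation.** By (1), the Schur complement of $\mathbf G_{t-1}+\sigma^2\mathbf I$ in $\mathbf G_t+\sigma^2\mathbf I$ is $\sigma^2+s_t^2$. Since $s_t^2\le1$ and the logarithm is concave,

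$$\log(1+\sigma^{-2})\sum_{t\le T}s_t^2\le\sum_{t\le T}\log(1+\sigma^{-2}s_t^2)=\log\det(\mathbf I+\sigma^{-2}\mathbf G_T)\le2\gamma_T.$$

By Cauchy-Schwarz, $\sum_{t\le T}w_t\le\big(4T\beta_T\sum_{t\le T}s_t^2\big)^{1/2}\le\sqrt{C_1T\beta_T\gamma_T}$. ∎

The theorem accepts any approximation that satisfies Assumption 1, polynomial or otherwise. We next show that Stone-Weierstrass is not needed to produce one.

**Proposition 1** *Suppose $f^*<\infty$ almost surely. For any prescribed errors $\epsilon_t\in(0,1/(2t^2))$, Assumption 1 and (3) hold with $d_0=4$, $b=9$ and $r=a=n_t$, for some nondecreasing positive integers $n_t$.*

*Proof.* Almost surely, $\max_{i\le n}f(g_i)$ increases to the finite limit $f^*$. Choose $n=n_t$, nondecreasing in $t$, so that this maximum is below $f^*-\epsilon_t$ with probability at most $\delta/(4\pi_t)$. Put $m=\min_{i\le n}f(g_i)$, and on $\Theta=[0,n]^4$ define

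$$h_\theta=g_{\max(1,\lceil\theta_1\rceil)},\qquad F(\theta)=m+\big(f(h_\theta)-m\big)\sin^2(\pi\theta_1).$$

The function $F$ is continuously differentiable, because $\sin^2(\pi\theta_1)$ and its derivative vanish at the integers. Also $F(\theta)\le f(h_\theta)$ and $\max F=\max_{i\le n}f(g_i)$, which gives (A1). Every partial derivative is bounded in absolute value by $2\pi\max_{i\le n}|f(g_i)|$. This exceeds $L$ with probability at most $ne^{-L^2/(8\pi^2)}\le ne^{-(L/9)^2}$, which gives (A2). ∎

With $\epsilon_t=1/(4t^2)$ and nondecreasing weights, the resulting $\beta_t$ is nondecreasing, so Theorem 1 holds for all $T\ge1$. With a fixed $\epsilon>0$ there are finitely many rounds, and taking the largest $n_t$ makes all parameters constant. In particular, the proposition covers every continuous process on a compact domain, which is the setting of Stone-Weierstrass. As in the original theorem, the size of the parameters depends on the prior and the domain.

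## Examples

Two examples explain why the statement needs conditions. Neither is used in the proofs above.

### Finite Supremum: The Full RKHS Ball

Let $\mathcal X$ be the ball of radius $C>0$ in an infinite-dimensional $\mathcal H_k$, and let $K(h,g)=\exp(-\|h-g\|^2/2\ell^2)$. For orthonormal $e_1,e_2,\ldots$, the values $f(Ce_i)$ have unit variance and common correlation $\rho=e^{-C^2/\ell^2}<1$. They are distributed as $\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_i$, with independent standard normal $Z_i$.

Hence $f^*=\infty$ almost surely, and every algorithm has $R_1=\infty$. No choice of parameters makes the theorem true here, so the hypothesis of Proposition 1 cannot be dropped. Contal and Vayatis (2016) note this obstruction for general domains that are not totally bounded.

### Normalization: One Parameter

The printed formula for $\beta_t$ can fail if it is used with $d_0=1$. Take a unit vector $v$, the domain $\{\theta v:0\le\theta\le1\}$, and $f(\theta v)=\xi\theta$ with $\xi\sim\mathcal N(0,1)$. Assumption 1 holds with $d_0=r=a=1$, $b=\sqrt2$ and $\epsilon=0$. For a large integer $n$, set

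$$\sigma=1,\qquad\pi_t=\pi^2t^2/6,\qquad\delta=e^{-n},\qquad T=n^4.$$

Then $\beta_T=n+O(\log n)$ and $\gamma_T=\frac12\log(1+T)$, so the claimed bound is $O(n^{5/2}\sqrt{\log n})$.

Write the sum of the first $m$ observations at $v$ as $m\xi+W_m$, where $W$ is a standard Gaussian random walk independent of $\xi$. After $m$ queries at $v$ and any number at $0$, the index (2) at $\theta v$ is

$$\frac{\theta}{m+1}\Big(m\xi+W_m+\sqrt{\beta_t(m+1)}\Big).$$

So almost surely only $0$ and $v$ are queried. Consider the event

$$1/n\le\xi\le2/n,\qquad W_n<-\sqrt{\beta_T(n+1)}-2.$$

Its probability is $e^{-n/2-O(\log n)}$, which exceeds $\delta$ for large $n$. On this event $v$ is queried at most $n$ times up to round $T$. Therefore $R_T\ge n^3-1$, which violates the claimed bound.

Some lower bound on $d_0$ is thus necessary. Approximations with two or three parameters are covered by Theorem 1 with $d_0=4$; we make no claim about the formula with $d_0=2$ or $3$.

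## Conclusion

We have proved the regret bound of iGP-UCB with its original exploration schedule and constants, under explicit hypotheses that can be met whenever the supremum is almost surely finite. The core is inequality (4): a poor query loses to an independent rival with probability at least $\tau^{-d_0}$, while the UCB rule makes such a loss a Gaussian tail event. This comparison replaces the grid and both families of confidence intervals.
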